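# KENDALL-OPTIMAL CONTEXT COUPLING BEYOND PLACKETT–LUCE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Preference training of masked diffusion models compares candidates whose positions are revealed in different random orders. For Plackett–Luce reveal laws, shared Gumbels minimize the expected Kendall distance of all candidate pairs at once. We study which other laws admit such a coupling.

We prove that Mallows laws with a common center admit one across all dispersions, by constructing a process whose inversion set only grows. The Mallows measure is therefore stochastically increasing in the weak Bruhat order. The proof rests on a correlation inequality between the weak and strong Bruhat orders, which also settles a monotonicity conjecture of Crane, DeSalvo, and Elizalde.

We then prove two converses for families with freely adjustable position priorities. On at least four positions, a real-analytic family with nondegenerate pairwise probabilities admits such a coupling exactly when it sorts reparametrized priorities plus a noise vector of fixed law. On at least three positions, a softmax selector with positive history-dependent weights admits one exactly when it reduces to Plackett–Luce.

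## 1 INTRODUCTION

A masked diffusion model scores a completed sequence by revealing some positions and predicting the rest. When candidates are compared, differences between their revealed positions add noise to the comparison. Candidate-specific Context Coupling (C³; Anonymous, 2027) lets each candidate keep its own Plackett–Luce (PL) law over reveal orders and draws all orders from the same Gumbel variables. Every pair of orders is then as close in expected Kendall distance as its two laws allow.

Pairwise optimal couplings usually cannot be realized on one probability space, so this is a strong property. It is also unclear how much it restricts the choice of reveal rule. We ask two questions: *can a rule that updates its weights after each reveal be coupled equally well, and when is shared additive noise the only possibility?*

The Mallows law is the basic test for the first question. It interpolates between left-to-right and uniformly random orders, and its weights depend on which positions remain. The usual coupling across dispersions can lose a factor linear in the sequence length (Section 5.2). An exact coupling must add inversions without ever removing one. The standard route to such a coupling is positive correlation of increasing events, but that property fails for inclusion of inversion sets. We show that it holds when one of the two events is increasing in the strong Bruhat order, and that this suffices.

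For the second question, we show that optimality forces each comparison of two positions to use a single random threshold. The comparisons must form a linear order at every parameter value. Under regularity conditions, this constraint produces a one-dimensional group, and the group produces the additive noise.

**Contributions.**

- **Nested Mallows orders.** Mallows laws with a common center have a simultaneously Kendall-optimal coupling (Theorem 1). On a bounded range of log-dispersions, it can be sampled to any accuracy in polynomial time.
- **Rigidity.** Shared additive noise characterizes the regular priority families on $n\ge4$ positions that have such a coupling (Theorem 2). For history-dependent softmax selectors with free priorities and $n\ge3$, only PL has one (Theorem 3).
- **Random permutations.** Every increasing function of the Mallows inversion set is stochastically increasing in the dispersion. Avoidance of increasing runs is strictly increasing, both at finite length and in growth rate (Corollary 2).

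## 2 RELATED WORK

**Simultaneous couplings.** Anonymous (2027, Proposition 1) proves the PL case by observing that shared Gumbels make the pairwise ordering events nested. That argument applies to any shared additive noise, and it gives the easy directions of Theorems 2 and 3. Approximately optimal simultaneous couplings are studied for total variation (Angel & Spinka, 2019), transport costs (Li & Anantharam, 2019), and fixed-size subsets (Naor et al., 2026). Our subject is exact optimality.

**Mallows orders.** Mallows laws are usually coupled across dispersions by increasing the entries of an inversion table (Corsini, 2022). This increases the number of inversions but can remove individual ones. Jin (2019) uses weak-order couplings to compare induced subpermutations at a fixed dispersion. Johnson et al. (2020) prove that two events increasing in the strong order are positively correlated, and show that this fails for the weak order. Proposition 1 strengthens their inequality for uniform and Mallows measures. Crane et al. (2018, Section 6.1) pose the conjecture addressed here and note the difficulty of proving it by coupling.

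**Methods.** Monotonicity of the adjacent-swap shuffle and its height functions are standard (Wilson, 2004; Benjamini et al., 2005; Labbé & Lacoin, 2019). Correlation inequalities from monotone dynamics go back to Harris (1977), and transport through a Poisson equation goes back to Moser (1965). Our differential inequality for runs is modeled on Grimmett & Piza (1997). Deriving additive coordinates from a cancellation condition is classical in measurement theory (Debreu, 1958). In Theorem 2, that condition is a consequence of optimal coupling.

## 3 PRELIMINARIES

**Reveal orders.** An order $\pi=(\pi(1),\dots,\pi(n))$ lists the positions $[n]$ by reveal time. Write $a\prec b$ when $a$ is revealed before $b$. Set
$$\mathrm{Inv}(\pi)=\{(a,b):a<b,\ b\prec a\},\qquad \ell(\pi)=|\mathrm{Inv}(\pi)|,$$
and $d_{\mathrm K}(\pi,\pi')=|\mathrm{Inv}(\pi)\triangle\mathrm{Inv}(\pi')|$. For a law $P$, let $p_{ab}(P)=P(a\prec b)$. Let $W(P,Q)$ be the minimum of $\mathbb E d_{\mathrm K}$ over couplings of $P$ and $Q$. Then
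$$W(P,Q)\ \ge\ D(P,Q):=\sum_{a<b}|p_{ab}(P)-p_{ab}(Q)|.\tag{1}$$
A coupling has cost $D(P,Q)$ exactly when, for each pair $a,b$, its two events $\{a\prec b\}$ are nested up to null sets.

A family of laws is **compatible** if every finite list $P_1,\dots,P_K$ from it has a coupling with $\mathbb E d_{\mathrm K}(\pi_j,\pi_k)=W(P_j,P_k)$ for all $j,k$.

**Two partial orders.** The *weak order* is $\pi\le_{\mathrm w}\pi'$ if $\mathrm{Inv}(\pi)\subseteq\mathrm{Inv}(\pi')$. The *strong (Bruhat) order* is $\pi\le_{\mathrm B}\pi'$ if $\pi'$ is reached from $\pi$ by transpositions that each increase $\ell$. Define the heights $N_v^\pi(i)=\#\{j\le i:\pi(j)\ge v\}$. We use the criterion (Björner & Brenti, 2005, Theorem 2.1.5)
$$\pi\le_{\mathrm B}\pi'\iff N_v^\pi(i)\le N_v^{\pi'}(i)\ \text{ for all }v,i.\tag{2}$$

Let $\pi s_i$ be $\pi$ with steps $i$ and $i+1$ exchanged. If $\pi(i)<\pi(i+1)$, we call $(\pi,\pi s_i)$ an *upward edge*. It adds one inversion and increases $\pi$ in both orders. For functions on partial orders, "increasing" means nondecreasing.

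**Mallows laws.** For a dispersion $q>0$, the Mallows (1957) law is
$$\mu_q(\pi)=\frac{q^{\ell(\pi)}}{[n]_q!},\qquad [n]_q!=\prod_{k=1}^n(1+q+\dots+q^{k-1}).$$
It is sampled by repeatedly revealing the $r$th leftmost remaining position with probability proportional to $q^{r-1}$. Relabeling positions gives any other common center. Put $\beta=\log q$ and $M_n(q)=\mathbb E_{\mu_q}\ell=\partial_\beta\log[n]_q!$.

Under $\mu_q$, the relative orders inside disjoint intervals of positions are independent Mallows orders. Indeed, once the reveal times of all other positions and each interval's set of times are fixed, only the inversions inside the intervals contribute a variable amount to $\ell$.

## 4 KENDALL-OPTIMAL COUPLING BEYOND PLACKETT–LUCE

Section 4.1 constructs the Mallows coupling, and Section 4.2 gives a sampler. Sections 4.3 and 4.4 state the converses. Appendix A contains the proofs.

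### 4.1 Nested Mallows orders

**Theorem 1 (Kendall-optimal coupling across dispersions).** *For every $n$ and $0<q_0<q_1<\infty$, there is a Markov process $(\pi_q)_{q\in[q_0,q_1]}$ with $\pi_q\sim\mu_q$ that jumps only along upward edges. For all $q\le q'$ in this interval, $\mathrm{Inv}(\pi_q)\subseteq\mathrm{Inv}(\pi_{q'})$ and*
$$\mathbb E d_{\mathrm K}(\pi_q,\pi_{q'})=W(\mu_q,\mu_{q'})=D(\mu_q,\mu_{q'})=M_n(q')-M_n(q).\tag{3}$$
*In particular, the family $\{\mu_q:q>0\}$ is compatible.*

Since $\partial_\beta\mathbb E_{\mu_q}f=\mathrm{Cov}_{\mu_q}(f,\ell)$, the theorem requires this covariance to be nonnegative for every $f$ increasing in the weak order. Weak-order monotonicity of both functions is not enough. For a uniform order on three positions, the events $\{2\prec1\}$ and $\{3\prec2\}$ have covariance $-1/12$. The proof uses the fact that $\ell$ is also increasing in the strong order.

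**Proposition 1 (Weak–strong correlation).** *For every $q>0$, if $f$ is increasing for $\le_{\mathrm w}$ and $g$ is increasing for $\le_{\mathrm B}$, then $\mathrm{Cov}_{\mu_q}(f,g)\ge0$.*

Both results use the *$q$-shuffle* $(X_t)$. Each $i\in[n-1]$ has a rate-one Poisson clock. When it rings, the entries at steps $i,i+1$ are placed in decreasing order with probability $q/(1+q)$, and in increasing order otherwise. A superscript denotes the starting state. In the time variable $\beta$, the process of Theorem 1 crosses an upward edge $(\pi,\pi')$ at rate
$$\kappa_\beta(\pi,\pi')=\frac{q}{1+q}\int_0^\infty\mathbb E\big[\ell(X_t^{\pi'})-\ell(X_t^{\pi})\big]\,dt.\tag{4}$$
The shuffle preserves the strong order, which makes these rates nonnegative. It moves only by adjacent swaps, which makes the resulting transport respect the weak order.

### 4.2 Sampling the coupling

Algorithm 1 truncates Equation 4 at a horizon $T$ and realizes the rates by thinning. Candidates need only a common seed and common values of $n,B,T$.

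**Algorithm 1** Nested Mallows sampler

**Require:** $n$, horizon $T$, log-dispersions $\beta_1,\dots,\beta_K\in[-B,B]$

1. Draw $\pi\sim\mu_{e^{-B}}$ and a Poisson process of rate $(n-1)n^2T$ on $[-B,B]$.
2. At each point $\beta$ of the process, in increasing order, set $q=e^\beta$ and do the following.
   - Draw $i\in[n-1]$ and $t\in[0,T]$ uniformly. Skip this point if $\pi(i)>\pi(i+1)$.
   - Run $q$-shuffles from $\pi s_i$ and $\pi$ for time $t$ with shared clocks and coins. Set $\Delta=\ell(X_t^{\pi s_i})-\ell(X_t^\pi)$.
   - With probability $q\Delta/((1+q)n^2)$, replace $\pi$ by $\pi s_i$.
3. Give candidate $k$ the state at time $\beta_k$.

**Proposition 2 (Polynomial-time approximation).** *Let $B\ge1$ and $0<\varepsilon<1/2$. For a suitable $T=O(n^2(Bn+\log(1/\varepsilon)))$, the path of Algorithm 1 is within total variation $\varepsilon$ of the process in Theorem 1. Its inversion sets are always nested. With unit-cost real arithmetic and random draws, the expected time to generate the path is polynomial in $n$, $B$, and $\log(1/\varepsilon)$.*

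### 4.3 Free priorities force shared additive noise

Theorem 1 varies one parameter. In C³, a candidate can set a separate priority for every position. The next definition captures this freedom without fixing a functional form.

A **priority family** is a continuous family of reveal laws $P_\theta$, indexed by $\theta=(\eta,\omega)\in\mathbb R^n\times\mathbb R^d$ with $d\ge0$, in which large priority gaps decide comparisons. Precisely, for every $\varepsilon>0$ there is $R$ such that
$$p_{ab}(\eta,0)\ge1-\varepsilon\quad\text{whenever }\eta_a-\eta_b\ge R.\tag{5}$$
Here $p_{ab}(\theta)=p_{ab}(P_\theta)$ may depend on all coordinates, and $\omega$ collects any further parameters.

The family is **regular** if $P_\theta$ is real-analytic in $\theta$ and the gradients $\nabla p_{ab},\nabla p_{bc}$ are linearly independent everywhere, for all distinct $a,b,c$. The PL family is a regular priority family.

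**Theorem 2 (Characterization of regular families).** *Let $n\ge4$. A regular priority family is compatible if and only if there are a continuous map $\phi:\mathbb R^{n+d}\to\mathbb R^n$ and a random vector $\xi\in\mathbb R^n$, whose law does not depend on $\theta$, such that*
$$\mathrm{argsort}_\downarrow\big(\phi(\theta)+\xi\big)\sim P_\theta\quad\text{for every }\theta,\tag{6}$$
*with ties having probability zero.*

The coordinates of $\xi$ may be dependent. Within this class, one can change only the noise law and the parametrization of the priorities. In particular, $P_\theta$ depends on $\theta$ through just $n-1$ numbers, however large $d$ is.

### 4.4 History-dependent selectors

A natural extension of a one-pass selector recomputes its weights after every reveal. For each ordered list $w$ of revealed positions and each $a\notin w$, fix $\lambda_a(w)>0$. Let $P^\lambda_\eta$ reveal $a$ next with probability proportional to $e^{\eta_a}\lambda_a(w)$. No regularity assumption is needed here.

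**Theorem 3 (Only Plackett–Luce among softmax selectors).** *Let $n\ge3$. The family $\{P^\lambda_\eta:\eta\in\mathbb R^n\}$ is compatible if and only if $\lambda_a(w)/\lambda_b(w)=\lambda_a(\varnothing)/\lambda_b(\varnothing)$ for all $w$ and all $a,b\notin w$. In that case $P^\lambda_\eta$ is the PL law with weights $e^{\eta_a}\lambda_a(\varnothing)$.*

Thus any history dependence of the odds yields a finite group of candidates for which every coupling is suboptimal on some pair. The Mallows rule with $q\ne1$ is history dependent. Its dispersion can vary at no cost, but adding free priorities to its selection weights destroys compatibility.

## 5 APPLICATIONS

### 5.1 Unequal lengths and blockwise orders

**Corollary 1.** *Suppose candidate $k$ has positions $[n_k]$, its own partition of them into intervals, and a dispersion $q_k$. It reveals the intervals from left to right, each in an independent Mallows order with dispersion $q_k$ centered at left-to-right. Then one coupling minimizes the expected Kendall distance on common positions for all candidate pairs.*

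The preference-discrepancy bound of Anonymous (2027, Corollary 1) is nondecreasing in each expected Kendall distance, and its derivation does not use the PL form. At equal lengths and under its score-response assumptions, our coupling therefore minimizes that upper bound for these laws.

### 5.2 Comparison with shared uniforms

The usual Mallows coupling selects the rank at each step by inverse transform from a shared uniform. Fix $n$ and compare dispersions $1$ and $e^\beta$ as $\beta\downarrow0$.

At the step with $k$ remaining positions, the rank increases by one with probability $\beta(k^2-1)/12+O(\beta^2)$. This exchanges the selected position with one revealed $j$ steps later, where $j$ is uniform on $[k-1]$. The exchange costs $2j-1$ in Kendall distance, which has mean $k-1$. Changes at two steps have probability $O(\beta^2)$.

By Equation 3, the optimal cost is $\beta\sum_k(k^2-1)/12+O(\beta^2)$. The ratio of the two costs therefore tends to
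$$\frac{\sum_{k=2}^n(k^2-1)(k-1)}{\sum_{k=2}^n(k^2-1)}=\Big(\frac34+o(1)\Big)n.$$

### 5.3 Monotonicity of Mallows statistics

By Theorem 1, every increasing function of $\mathrm{Inv}(\pi)$ is stochastically nondecreasing in $q$. For example, an increasing subsequence is a set with no inverted pair, so the length of the longest one is stochastically nonincreasing.

Let $a_{n,m}(q)$ be the probability that a Mallows permutation has no $m$ consecutive entries in increasing order. Crane et al. (2018) show that $\gamma_m(q)=\lim_n a_{n,m}(q)^{1/n}$ exists, and conjecture that avoidance becomes more likely as $q$ grows (their Conjecture 6.2).

**Corollary 2 (Avoidance of increasing runs).** *For $n\ge m\ge3$ and $q>0$,*
$$q\frac{d}{dq}\log a_{n,m}(q)\ \ge\ \frac{\lfloor n/m\rfloor}{2\,[m]_q!}.\tag{7}$$
*Both $a_{n,m}(q)$ and $\gamma_m(q)$ are strictly increasing in $q$.*

## 6 CONCLUSION

Exact Kendall optimality extends from shared Gumbels to Mallows laws with a common center, through transport along adjacent swaps. With free priorities, it characterizes shared additive noise among regular families on at least four positions, and PL among softmax selectors on at least three.

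Three questions remain. We do not treat Mallows laws with different centers. Our converses exclude exact optimality without quantifying the loss. Finally, as in C³, the link to preference training is through an upper bound, and we do not prove that the preference loss itself decreases.

## A ANALYSIS OF REVEAL-ORDER COUPLINGS

Sections A.1–A.3 prove the results on Mallows laws. Section A.4 gives the threshold representation used for the converses in Sections A.5 and A.6.

### A.1 Correlation and transport

**The shuffle preserves the strong order.** An update at $i$ changes only the heights $N_v(i)$. Sorting the two entries decreasingly or increasingly sets this height to
$$\min\{N_v(i-1)+1,\ N_v(i+1)\}\quad\text{or}\quad\max\{N_v(i-1),\ N_v(i+1)-1\},$$
respectively. Both expressions are nondecreasing in the neighboring heights. By Equation 2, shuffles with shared clocks and coins satisfy $X^\pi_t\le_{\mathrm B}X^{\pi'}_t$ whenever $\pi\le_{\mathrm B}\pi'$.

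**Proof of Proposition 1.** Let $\mathcal L$ be the generator of the shuffle. It crosses each upward edge at rate $q/(1+q)$ and returns at rate $1/(1+q)$. The chain is finite, irreducible, and reversible for $\mu_q$. Hence
$$h(\pi)=\int_0^\infty\big(\mathbb E g(X_t^\pi)-\mathbb E_{\mu_q}g\big)\,dt$$
converges and solves $-\mathcal Lh=g-\mathbb E_{\mu_q}g$. Summation by parts gives
$$\mathrm{Cov}_{\mu_q}(f,g)=-\mathbb E_{\mu_q}[f\,\mathcal Lh]=\frac q{1+q}\sum_{(\pi,\pi')}\mu_q(\pi)\,[f(\pi')-f(\pi)]\,[h(\pi')-h(\pi)],\tag{8}$$
where the sum runs over upward edges. This identity holds for all $f$ and $g$.

If $g$ is increasing for $\le_{\mathrm B}$, so is $\pi\mapsto\mathbb E g(X_t^\pi)$, and therefore so is $h$. If $f$ is increasing for $\le_{\mathrm w}$, both brackets in Equation 8 are nonnegative on every upward edge. □

**Proof of Theorem 1.** Take $g=\ell$, which is increasing for $\le_{\mathrm B}$. The rates in Equation 4 equal $\frac q{1+q}[h(\pi')-h(\pi)]$ and are nonnegative. They are continuous in $\beta$, since $h$ is the unique mean-zero solution of a finite linear system with continuous coefficients. For every function $f$, Equation 8 gives
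$$\partial_\beta\mathbb E_{\mu_q}f=\mathrm{Cov}_{\mu_q}(f,\ell)=\sum_{(\pi,\pi')}\mu_q(\pi)\,\kappa_\beta(\pi,\pi')\,[f(\pi')-f(\pi)].$$
This is the Kolmogorov forward equation of the jump process with rates $\kappa_\beta$. By uniqueness for linear differential equations, the process started from $\mu_{q_0}$ has law $\mu_q$ at time $\log q$.

Its inversion sets are nested, so $d_{\mathrm K}(\pi_q,\pi_{q'})=\ell(\pi_{q'})-\ell(\pi_q)$ and the lower bound in Equation 1 is attained. This proves Equation 3. □

### A.2 Accuracy of the sampler

**Proof of Proposition 2.** Fix $q\in[e^{-B},e^B]$ and let $\Phi(r)=\sum_{0\le j<r}q^{-j}$. After an update at $i$, the conditional mean of $\Phi(N_v(i))$ is
$$\frac1{1+q}\Phi(N_v(i-1))+\frac q{1+q}\Phi(N_v(i+1)).$$
This is checked separately in the three cases $N_v(i+1)-N_v(i-1)=0,1,2$.

Run shared shuffles from the identity and the reversal. They bound all other starting states in the strong order. The expected difference of their values $\Phi(N_v(i))$, as a function of $(t,i)$, solves the backward equation of a rate-one walk $Y$ killed at $0$ and $n$. This walk steps right with probability $q/(1+q)$ and left otherwise.

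Before killing, $Y_t^2-t$ is a submartingale if $q\ge1$, and $(n-Y_t)^2-t$ is one if $q\le1$. The mean lifetime from any state is therefore at most $n^2$. By Markov's inequality and the Markov property, survival to time $t$ has probability at most $2^{-\lfloor t/(2n^2)\rfloor}$.

On $\{0,\dots,n\}$, the range of $\Phi$ is at most $ne^{Bn}$ times its smallest increment. A union bound over $v$ and $i$ shows that the two shuffles differ at time $t$ with probability at most
$$\delta(t)=n^3e^{Bn}2^{-\lfloor t/(2n^2)\rfloor}.$$

In Algorithm 1, monotonicity gives $0\le\Delta\le n^2$. Its jump rates are exactly those of Equation 4 with the integral restricted to $[0,T]$. Each rate is thus wrong by at most $n^2\int_T^\infty\delta(t)\,dt$. Coupling the two jump processes until their first disagreement bounds the total variation distance of their paths by $2Bn^3\int_T^\infty\delta(t)\,dt$. This is at most $\varepsilon$ for the stated $T$.

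There are $O(Bn^3T)$ proposals in expectation, and each takes $O(nT+n^2)$ expected operations. □

### A.3 Blocks and increasing runs

**Proof of Corollary 1.** Run the process of Theorem 1 with $n=\max_kn_k$. Candidate $k$ takes from $\pi_{q_k}$ the relative order inside each of its intervals. This has the required law by the interval property in Section 3.

For $a<b$, the event that candidate $k$ inverts $(a,b)$ is either empty or equal to $\{(a,b)\in\mathrm{Inv}(\pi_{q_k})\}$. These events are nested across candidates. The bound in Equation 1, restricted to common positions, is therefore attained. □

**Proof of Corollary 2.** Let $A$ be the event that no $v$ satisfies $v\prec v+1\prec\dots\prec v+m-1$. Since $\mu_q$ is invariant under $\pi\mapsto\pi^{-1}$, we have $\mu_q(A)=a_{n,m}(q)$. The event $A$ is increasing for $\le_{\mathrm w}$.

By Proposition 1, $\mathbb E[g\mid A]\ge\mathbb Eg$ for every $g$ increasing for $\le_{\mathrm B}$. Strassen's (1965) theorem states that such domination on a finite poset is realized by an ordered coupling. So there are $\pi\sim\mu_q$ and $\pi'\sim\mu_q(\cdot\mid A)$ with $\pi\le_{\mathrm B}\pi'$. Moreover,
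$$\partial_\beta\log\mu_q(A)=\mathbb E[\ell(\pi')-\ell(\pi)].$$

The order $\pi'$ is reached from $\pi$ by at most $\ell(\pi')-\ell(\pi)$ transpositions. Each changes the reveal times of two positions. Take $\lfloor n/m\rfloor$ disjoint intervals of $m$ positions, and let $Z$ count those that $\pi$ reveals in increasing order. Since $\pi'\in A$, each counted interval contains a position whose time changes. Thus $\ell(\pi')-\ell(\pi)\ge Z/2$. The interval property gives $\mathbb EZ=\lfloor n/m\rfloor/[m]_q!$, which proves Equation 7.

Since $m\ge3$, inverting all pairs $(1,2),(3,4),\dots$ implies $A$. This event has probability $(q/(1+q))^{\lfloor n/2\rfloor}$, so $\gamma_m(q)>0$. Integrating Equation 7, dividing by $n$, and taking limits gives
$$\log\frac{\gamma_m(q')}{\gamma_m(q)}\ge\int_q^{q'}\frac{ds}{2m\,s\,[m]_s!}>0\qquad(q<q').\qquad\square$$

### A.4 Optimality forces thresholds

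Compatibility passes to the closure of a family. Indeed, $W$ is continuous, and the joint laws of $K$ orders form a compact set.

**Lemma 1.** *If a priority family is compatible, there are jointly distributed variables $U_{ab}$, each uniform on $(0,1)$ and satisfying $U_{ba}=1-U_{ab}$, with the following property. For every $\theta$, the relation*
$$a\prec b\iff U_{ab}<p_{ab}(\theta)\tag{9}$$
*is almost surely a linear order, and it has law $P_\theta$.*

**Proof.** Let $Q_{ab,t}$ reveal $a,b$ in the first two steps, with $a$ first with probability $t$, and then reveal the other positions from left to right.

This law lies in the closure of the family. For $0<t<1$, set $\omega=0$ and $\eta_b=0$, and give the positions other than $a,b$ the priorities $-L,-2L,\dots$. By Equation 5 and continuity, some $\eta_a\in[-R,R]$ gives $p_{ab}=t$, with $R$ independent of $L$. Letting $L\to\infty$ gives $Q_{ab,t}$. The cases $t=0,1$ follow by closure.

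Suppose $\pi\sim P$ is coupled with $\sigma\sim Q_{ab,t}$. Then $d_{\mathrm K}(\pi,\sigma)$ is a function of $\pi$ alone plus the indicator that the two orders disagree on $\{a,b\}$. In every optimal coupling, this disagreement therefore has probability $|p_{ab}(P)-t|$.

Given $\theta_1,\dots,\theta_K$, take a simultaneously optimal coupling of the laws $P_{\theta_k}$ together with all the laws $Q_{ab,p_{ab}(\theta_k)}$. The order $\pi_k$ agrees almost surely with its auxiliary order on $\{a,b\}$. Hence $\pi_j$ and $\pi_k$ disagree on this pair with probability $|p_{ab}(\theta_j)-p_{ab}(\theta_k)|$. The $K$ events $\{a\prec b\}$ are therefore nested. With additional randomness, they can be written as $\{U_{ab}<p_{ab}(\theta_k)\}$ for one uniform variable $U_{ab}$.

It remains to treat all $\theta$ at once. The laws of $(U_{ab})_{a<b}$ with uniform marginals form a weakly compact set. For each $\theta$, the required property defines a closed subset, because the hyperplanes $U_{ab}=p_{ab}(\theta)$ are null under all these laws. We have shown that finite intersections of these subsets are nonempty. Their full intersection is therefore nonempty. □

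### A.5 From thresholds to additive noise

**Proof of Theorem 2.** If Equation 6 holds, use the same $\xi$ for all candidates. The events $\{a\prec b\}=\{\xi_b-\xi_a<\phi_a-\phi_b\}$ are nested, so the family is compatible.

Conversely, assume compatibility and take $U$ from Lemma 1. Regularity implies $0<p_{ab}<1$, since the gradient would vanish at an extremum.

**Step 1: the probabilities on a tree can be prescribed.** Fix a spanning tree on $[n]$ and a target in $(0,1)$ for $p_{ab}$ on each edge. Set $\omega=0$ and $\eta_n=0$, and use the gaps $\eta_a-\eta_b$ along the edges as coordinates on $[-R,R]^{n-1}$. For large $R$, Equation 5 puts each $p_{ab}$ below its target on one corresponding face and above it on the opposite face. The Poincaré–Miranda theorem gives a point where all targets are met.

**Step 2: $(U_{ab},U_{bc})$ has full support.** For distinct $a,b,c$, let $C$ be the distribution function of this pair. Equation 9 gives
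$$C(p_{ab}(\theta),p_{bc}(\theta))=P_\theta(a\prec b\prec c).$$
The map $(p_{ab},p_{bc})$ is onto $(0,1)^2$ by Step 1, and has analytic local right inverses by regularity. So $C$ is analytic on $(0,1)^2$. Its density $\partial_1\partial_2C$ is analytic and has integral one, so it cannot vanish on a nonempty open set.

**Step 3: two comparisons determine the third.** Let $u$ belong to the support of $U$. If $u_{ab}<p_{ab}(\theta)$ and $u_{bc}<p_{bc}(\theta)$, then $u_{ac}\le p_{ac}(\theta)$. Otherwise Equation 9 would produce a cycle with positive probability. The same implication holds with all inequalities reversed.

Suppose $p_{ab}(\theta)<p_{ab}(\theta')$ and $p_{bc}(\theta)<p_{bc}(\theta')$. Step 2 provides a support point $u$ strictly between these values in both coordinates. Hence
$$p_{ac}(\theta)\le u_{ac}\le p_{ac}(\theta').$$
By regularity, $\theta'$ can be perturbed to increase both coordinates. The conclusion $p_{ac}(\theta)\le p_{ac}(\theta')$ therefore also holds when the hypotheses are weak inequalities. It follows that
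$$p_{ac}=G_{abc}(p_{ab},p_{bc})\tag{10}$$
for a nondecreasing function $G_{abc}$.

This applies to every ordering of the triple. Any two of its three probabilities thus determine the third, and any two can be prescribed by Step 1. Consequently $G_{abc}$ is an increasing bijection of $(0,1)$ in each argument separately.

**Step 4: the level curves form a group.** The numbers $x_a=p_{an}$, for $a<n$, can be prescribed freely. For distinct $a,b<n$, we have $p_{ab}=G_{anb}(x_a,1-x_b)$. Every level set of $p_{ab}$ is therefore the graph of an increasing homeomorphism from $x_a$ to $x_b$.

Fix a parameter $\theta_0$ and put $o_{ab}=p_{ab}(\theta_0)$. Set $y_1=x_1$. For $1<a<n$, let $y_a$ be the value of $x_1$ that, together with $x_a$, would give $p_{1a}=o_{1a}$. Each $y_a$ is an increasing homeomorphic function of $x_a$. If all the $y_a$ are equal, then $p_{1a}=o_{1a}$ for $1<a<n$, and Equation 10 gives $p_{ab}=o_{ab}$ for all distinct $a,b<n$.

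Let $\Gamma_{ab}$ consist of the increasing homeomorphisms $g$ of $(0,1)$ whose graphs $y_b=g(y_a)$ are level sets of $p_{ab}$. Exactly one such graph passes through each point of the square. The identity belongs to $\Gamma_{ab}$, and $\Gamma_{ba}=\Gamma_{ab}^{-1}$. For distinct $a,b,c<n$, Equation 10 gives
$$g\in\Gamma_{ab},\ g'\in\Gamma_{bc}\ \Longrightarrow\ g'\circ g\in\Gamma_{ac}.$$

Taking either map to be the identity, and using symmetry in the indices, shows $\Gamma_{ab}=\Gamma_{ac}=\Gamma_{bc}$. Since $n-1\ge3$, these equalities connect all ordered pairs. Thus all the $\Gamma_{ab}$ equal one set $\Gamma$. It is a group, and it acts freely and transitively on $(0,1)$.

**Step 5: additive coordinates.** We use Hölder's theorem (Navas, 2011, Section 2.2). A group acting freely on an open interval by increasing homeomorphisms, ordered pointwise, has an order-preserving injective homomorphism $\tau$ into $(\mathbb R,+)$.

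Define $\psi(g(1/2))=\tau(g)$ for $g\in\Gamma$. Then $\psi$ is strictly increasing and $\psi(g(y))=\psi(y)+\tau(g)$. Its image is an uncountable subgroup of $\mathbb R$, hence dense. So $\psi$ has no jumps and is a homeomorphism onto $\mathbb R$.

Set $\phi_a=\psi(y_a)$ for $a<n$ and $\phi_n=0$. The map $\phi$ is continuous and onto $\mathbb R^{n-1}\times\{0\}$. The level sets of $p_{ab}$ are those of $\phi_a-\phi_b$, including when one index is $n$. Hence
$$p_{ab}(\theta)=F_{ab}\big(\phi_a(\theta)-\phi_b(\theta)\big)$$
for increasing homeomorphisms $F_{ab}:\mathbb R\to(0,1)$ with $F_{ba}(t)=1-F_{ab}(-t)$.

**Step 6: the noise.** Put $V_{ab}=F_{ab}^{-1}(U_{ab})$, so that $V_{ba}=-V_{ab}$. Equation 9 becomes $a\prec b\iff V_{ab}<\phi_a-\phi_b$.

For each pair of rationals $s,t$, choose a parameter with $\phi_a-\phi_b=s$ and $\phi_b-\phi_c=t$. Transitivity shows that, almost surely, $V_{ab}<s$ and $V_{bc}<t$ imply $V_{ac}<s+t$. Thus $V_{ac}\le V_{ab}+V_{bc}$ almost surely. The reversed triple gives the opposite inequality.

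With $\xi_a=V_{na}$ for $a<n$ and $\xi_n=0$, we obtain $V_{ab}=\xi_b-\xi_a$. Therefore $a\prec b$ exactly when $\phi_a+\xi_a>\phi_b+\xi_b$. Ties have probability zero because each $U_{ab}$ is uniform. □

### A.6 Softmax selectors

**Proof of Theorem 3.** If the odds do not depend on the history, the laws are PL, and shared Gumbels give compatibility. Assume conversely that the family is compatible.

**Reduction to three positions.** Fix a history $w$ and three unrevealed positions $a,b,c$. Send the priorities of the entries of $w$ to $+\infty$, with diverging gaps in the order of $w$. Send those of all remaining positions except $a,b,c$ to $-\infty$, also with diverging gaps.

In the limit, the order consists of $w$, a random arrangement of $a,b,c$, and a fixed tail. Kendall distances between such orders are those between the arrangements. Since compatibility passes to the closure, the resulting selector on three positions is compatible. It is a priority family, because $p_{ba}\le c_\lambda e^{\eta_b-\eta_a}$ for a constant $c_\lambda$, and likewise for the other pairs. Lemma 1 therefore applies to it.

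Let $x,y,z$ be the probabilities that $a,b,c$, respectively, come first. They range over the open simplex as the priorities vary. There are positive constants $r_a,r_b,r_c$ such that the second-step odds are
$$b:c=r_ay:z\ \text{ after }a,\qquad c:a=r_bz:x\ \text{ after }b,\qquad a:b=r_cx:y\ \text{ after }c.$$
It suffices to prove $r_a=r_b=r_c=1$. Appending a position to $w$ then leaves the odds between any two others unchanged, and induction on the length of $w$ proves the theorem.

**Local coordinates.** Use $t=x/y$ and $z$ as coordinates, and define
$$\rho(t)=\frac{r_ct}{1+r_ct},\qquad f(t)=1+\frac{r_b}{t},\qquad g(t)=1+\frac t{r_a}.$$
Conditioning on the first reveal gives
$$p_{ab}=\frac{(1-z)t}{1+t}+z\rho,\qquad p_{ca}=zf+O(z^2),\qquad p_{cb}=zg+O(z^2).\tag{11}$$
These functions extend analytically across $z=0$, so the expansions may be differentiated.

Let $C_1,C_2,C_3$ be the distribution functions of $(U_{ca},U_{cb})$, $(U_{ca},U_{ab})$, and $(U_{cb},U_{ba})$. Apply Equation 9 to the events "$c$ is first," $c\prec a\prec b$, and $c\prec b\prec a$. This gives
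$$z=C_1(p_{ca},p_{cb}),\qquad z\rho=C_2(p_{ca},p_{ab}),\qquad z(1-\rho)=C_3(p_{cb},p_{ba}).\tag{12}$$

With respect to $(z,t)$, the three pairs of arguments have Jacobian determinants
$$z(fg'-f'g)+O(z^2),\qquad \frac{f}{(1+t)^2}+O(z),\qquad -\frac{g}{(1+t)^2}+O(z).$$
Since $f'<0<g'$, all three are nonzero for fixed $t$ and small $z>0$. By the inverse function theorem, each $C_i$ is smooth near its argument.

**An identity at ties.** At those arguments,
$$\partial_1C_1=\partial_1C_2,\qquad \partial_2C_1=\partial_1C_3.\tag{13}$$
To prove the first identity, keep the base point fixed and perturb the parameters by $O(\delta)$ so that $p_{ca}$ increases by $\delta$. Let $E$ be the event that the comparison of $c$ and $a$ changes in Equation 9.

The probability that $E$ occurs and another comparison also changes is $O(\delta^2)$, because $C_1$ and $C_2$ have bounded densities near their arguments. If only this comparison changes, then $c$ and $a$ are adjacent, so $c\prec b$ exactly when $a\prec b$. Hence
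$$\Pr(E,\ U_{cb}<p_{cb})=\Pr(E,\ U_{ab}<p_{ab})+O(\delta^2).$$
Divide by $\delta$ and let $\delta\downarrow0$. The second identity follows by exchanging $a$ and $b$.

**Solving for the odds.** Differentiate the last two identities of Equation 12 in $z$ and $t$. Cramer's rule and Equation 11 give
$$\partial_1C_2\to\frac{\rho}{f},\qquad \partial_1C_3\to\frac{1-\rho}{g}\qquad(z\downarrow0).$$
Now differentiate the first identity of Equation 12 in $t$, divide by $z$, and use Equation 13. As $z\downarrow0$,
$$0=\rho\,\frac{f'}f+(1-\rho)\,\frac{g'}g=\frac1{1+r_ct}\left(\frac1{t+r_a}-\frac{r_br_c}{t+r_b}\right).$$

This holds for every $t>0$, so $r_br_c=1$ and $r_a=r_b$. Cyclically permuting $a,b,c$ also gives $r_b=r_c$. The constants are positive, so all three equal one. □
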